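# Unique Edge Localization of Highly Connected Generic Networks in Two Dimensional Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge localization problem asks for the bearing vectors of a planar network, up to a common rotation, from signed subtended angles. We study when its solution is unique for agents in generic position, without requiring the edge localization graph to have a spanning tree. Here the communication graph consists of the edges that occur in measured angles. We prove that there is an absolute constant $K$ such that, if this graph is $K$-connected, the solution is unique if and only if the measurements do not form a *mirror system*, an explicit pattern with exactly two solutions. If the angles measured at each agent relate all of that agent's lines of sight, then 13-connectivity gives uniqueness and 12-connectivity gives finitely many solutions, whereas 11-connectivity gives neither.

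**Keywords:** Localization, Multi-agent systems, Subtended angles, Bearing vectors, Global rigidity

## 1 Introduction

An agent can measure the angle subtended by two other agents without knowing its own orientation. Oh, Fidan and Ahn [1] introduced the problem of converting such angles into bearing vectors. Their distributed estimator succeeds exactly when the edge localization graph has an oriented spanning tree, that is, when the measured angles chain all edges together. Otherwise each component carries its own unknown rotation. These rotations may still be determined, because the edges must fit together in the plane. That condition is nonlinear and can have several isolated solutions.

Huang and Jing [2] characterized the graphs whose shape is determined when all their signed angles are measured, and observed that chaining all edges is not necessary. The work in [3] treated unsigned angles in the same setting. For prescribed angle sets, Chen, Cao and Li [4] constructed globally rigid networks by vertex additions, and [5] gave a rank test for local rigidity under body-frame bearings. Dewar et al. [6] characterized generic local rigidity for two components and conjectured a characterization in general. Redundancy alone does not give uniqueness: the reconstruction of any number of landmarks from three one dimensional cameras has a twofold ambiguity [7].

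For distances, connectivity settles the matter. Every 6-connected graph is generically rigid [8] and globally rigid [9] in the plane, and Villányi [10] extended this to every dimension. For angles, the graph does not record who measures what, and the edge localization graph of a highly connected network may split into components with two edges each.

The contributions of this paper are the following, all for generic positions.

1. For an arbitrary set of subtended angles with a sufficiently connected communication graph, we give a necessary and sufficient condition for uniqueness (Theorem 1). The only obstruction is a reflection combined with an exchange of agents in pairs. The connectivity constant is absolute but very large.
2. Under the two standing assumptions of [1], connectivity 13 suffices, whichever agents take the measurements (Theorem 2). This is within one of the best possible value. As a tool, we prove a rank formula that contains the independence criterion conjectured in [6].

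Several ideas are borrowed. Counting along a random order of the vertices follows [10]. Deducing uniqueness from rigidity after deleting a vertex follows Tanigawa [11]. The weighting in Lemma 9 adapts [8]. The use of coordinatewise products of linear spaces comes from Bernstein [12], and the subtorus argument in Lemma 7 parallels [14].

Section 2 states the problem. Section 3 develops tools for comparing two solutions. Sections 4 and 5 prove the two theorems. Section 6 gives examples, and Section 7 concludes.

## 2 Preliminaries and Problem Statement

### 2.1 Preliminaries

A point $(x,y)$ is written as $(z,w)=(x+\mathrm iy,\,x-\mathrm iy)$, and we allow all $(z,w)\in\mathbb C^2$. A configuration $p=(p_v)_{v\in V}$ of $n$ points is *generic* if its $2n$ coordinates are algebraically independent over $\mathbb Q$. Almost every real configuration is generic. The word *general* refers to a dense Zariski open set. Put
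$$\mu_{uv}=\frac{z_u-z_v}{w_u-w_v}.$$
For real points, $\mu_{uv}=e^{2\mathrm i\angle\mathbf g_{vu}}$, where $\mathbf g_{vu}$ is the bearing vector from $u$ to $v$.

A *direct similarity* is a map $(z,w)\mapsto(\alpha z+\beta,\gamma w+\delta)$ with $\alpha\gamma\ne0$. An *opposite similarity* is such a map composed with the exchange of $z$ and $w$. Direct similarities preserve the ratios $\mu_e/\mu_f$, and opposite ones invert them.

Products and quotients of vectors are taken coordinatewise. Let $L\subseteq\mathbb C^E$ be a linear space on which no coordinate vanishes identically. We write $L^\circ=L\cap(\mathbb C^*)^E$. The *rank function* $\rho_L(F)$ is the dimension of the projection of $L$ to $F\subseteq E$. Define
$$r(L)=\min\sum_{F}\bigl(2\rho_L(F)-1\bigr),\tag{1}$$
where the minimum is over partitions of $E$ into nonempty sets $F$. We use two known facts.

**(F1)** If $L$ and $L'$ have the same rank function, then $\dim(L/z+L'/z')=r(L)$ for general $(z,z')\in L\times L'$ ([12]; see [13, Theorem 1.1]). Comparing dimensions shows that this space splits along any minimizing partition. It therefore contains the indicator vector $\mathbf 1_F$ of every part.

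**(F2)** Let $C$ be the space of vectors constant on the parts of a given partition of $E$. For general $(z,z')$, the dimension of $L/z+L'/z'+C$ depends only on $C$ and the two rank functions. Indeed, it is the dimension of a monomial image of $L^\circ\times L'^\circ\times C^\circ$. This can be read from the tropicalization, which is determined by the matroids [15].

For a graph with edge set $E$, take $L=\{(z_u-z_v)_{uv\in E}\}$ and write $r(E)=r(L)$. This is the rank in the planar rigidity matroid, and $r(E)=\min\sum_F(2|V(F)|-3)$ over partitions of $E$ [8].

### 2.2 Problem Statement

Let $\mathcal S$ be a set of measured signed angles among the agents in $V$. An angle has an *apex* $u$, which measures it, and two *ends* $a,b$. Its value determines $\mu_{ua}/\mu_{ub}$. The following two assumptions are those of [1].

**Assumption 1.** The communication graph $G=(V,E)$ consists of the edges $ua$ and $ub$ of the angles in $\mathcal S$.

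**Assumption 2.** Any two edges occurring in angles with apex $u$ are joined by a chain of measured angles with apex $u$.

Assumption 1 holds throughout. Assumption 2 is imposed only where stated. Agents that measure nothing are allowed.

**Problem 1.** Let $p$ be a generic real configuration. A *solution* is a real configuration, with adjacent agents at distinct points, that gives the angles in $\mathcal S$ the same values as $p$. Determine when the network is *uniquely edge localizable*, meaning that every solution has the bearing vectors of $p$ up to a common rotation.

**Definition 1 (Mirror system).** The set $\mathcal S$ is a mirror system if some involution $\pi$ of $V$ fixes the apex and exchanges the two ends of every angle in $\mathcal S$.

In a mirror system, placing each agent $v$ at the reflection of $p_{\pi v}$ gives a solution $p^\pi$, because the reflection and the exchange both reverse every angle. Passing to $p^\pi$ multiplies $\mu_{ua}$ by $(\mu_{ua}\mu_{u,\pi a})^{-1}$. This factor differs between angles on different triples, so it is not a common rotation when there are two such angles.

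A *companion* of $p$ is a generic complex configuration $p'$ that has the same ratios $\mu_{ua}/\mu_{ub}$ as $p$ for all angles in $\mathcal S$.

**Lemma 1.** Let $\theta$ be the tuple of these ratios. If the companions of $p$ lie in finitely many classes under direct similarity, then $\theta$ has transcendence degree $2n-4$, and every solution lies in one of those classes.

*Proof.* Let $t$ be the transcendence degree. The locus of $p$ over $\overline{\mathbb Q(\theta)}$ has dimension $2n-t$. Its generic points are companions and are Zariski dense in it. Each class has dimension four, so $t=2n-4$.

Normalize two adjacent points of a solution to $(0,0)$ and $(1,1)$. The other $2n-4$ coordinates generate a field containing $\theta$, so they are algebraically independent. A generic direct similarity then turns the solution into a companion. ∎

## 3 Blocks and Common Information

Fix $p$ and a companion $p'$. A ratio $\mu_e/\mu_f$, or an angle, is *preserved* if the ratio is the same at $p$ and $p'$. It need not be measured.

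**Definition 2 (Block).** For a direct similarity $g$, let $B(g)=\{v:p'_v=gp_v\}$, and let $\pi_g$ be the identity on $B(g)$. For an opposite similarity $g$, let $B(g)$ consist of the vertices $v$ for which some $u$, possibly $v$ itself, satisfies $p'_v=gp_u$ and $p'_u=gp_v$. In this case put $\pi_gv=u$. We call $B(g)$ the *block* of $g$, and the orbits of $\pi_g$ the *orbits* of $g$.

**Lemma 2.** The blocks of two different similarities share at most two vertices, and at most one if both are direct. If $g$ is opposite, then $\pi_g$ fixes the apex and exchanges the ends of every preserved angle inside $B(g)$.

*Proof.* By genericity, a similarity taking an ordered triple of points of $p$ to an ordered triple of points of $p$ is the identity. A direct similarity is determined by two points. This gives the first statement. For the second, genericity turns $\mu_{ua}/\mu_{ub}=\mu_{\pi u,\pi b}/\mu_{\pi u,\pi a}$ into an identity of rational functions, which forces $\pi u=u$ and $\pi a=b$. ∎

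For $X\subseteq V$, let $\mathbb K(X)\subset\mathbb C$ be the algebraic closure of the field generated by
$$\frac{z_c-z_a}{z_b-z_a},\qquad \frac{w_c-w_a}{w_b-w_a}\qquad(a,b,c\in X,\ a\neq b),\tag{2}$$
evaluated at $p$. Define $\mathbb K'(X)$ in the same way at $p'$. The *common information* $f(X)$ is the transcendence degree of $\mathbb F(X)=\mathbb K(X)\cap\mathbb K'(X)$. It is monotone, and
$$f(X)\le 2|X|-4\qquad(|X|\ge2).\tag{3}$$
Write $\Delta(Y|X)=f(X\cup Y)-f(X)$.

Let $|X|\geq2$, and let $Y$ be disjoint from $X$. Take two tuples of rational functions over $\mathbb Q$ of the points in $X\cup Y$, invariant under direct similarities. Suppose that the first at $p$ equals the second at $p'$. Freezing the points of $X$ at $p$ and at $p'$, respectively, gives rational maps $\Psi,\Psi'$ of the positions of $Y$ with $\Psi(p_Y)=\Psi'(p'_Y)$.

**Lemma 3.** If $\Psi$ and $\Psi'$ are generically finite, then $\Delta(Y|X)\ge2|Y|$. If equality holds, there is a germ of a biholomorphism $\gamma$ with $\gamma(p_Y)=p'_Y$ and $\Psi'\circ\gamma=\Psi$.

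*Proof.* After normalizing two points of $X$, the map $\Psi$ is defined over $\mathbb K(X)$, and $p_Y$ is generic over this field. So the locus of $\psi=\Psi(p_Y)$ over $\mathbb K(X)$ is the closure of the image of $\Psi$, which has dimension $2|Y|$. The same holds for $\Psi'$.

Both images lie in the locus of $\psi$ over the algebraically closed field $\mathbb F(X)$. That locus is irreducible. Its dimension is at most $\Delta(Y|X)$, since the entries of $\psi$ lie in $\mathbb F(X\cup Y)$. In the case of equality the three varieties coincide. Both maps are then local isomorphisms onto this variety at the generic points $p_Y$ and $p'_Y$. ∎

We say that $\gamma$ is *induced by* $g$ if $Y$ is an orbit of $g$ and $\gamma(x)_v=g(x_{\pi_gv})$ for $v\in Y$.

**Lemma 4.** Suppose that $\gamma$ is induced by $g$.

(a) If $g$ is direct, $Y=\{v\}$, and $\Psi$ contains a preserved ratio $(\mu_{va}/\mu_e)^{\pm1}$ with $e\ne va$, then $a\in B(g)$.

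(b) If $g$ is opposite and $\Psi$ contains a preserved angle meeting $Y$, then this angle lies in $B(g)$.

*Proof.* Put $p''=g^{-1}p'$. In (a), the ratio is the same function of the position of $v$ whether $X$ is frozen at $p$ or at $p''$. Comparing zeros and poles gives $p''_a=p_a$.

In (b), let the angle have apex $u$ and ends $a,b$. Then
$$\frac{z_u-z_a}{z_u-z_b}=\text{const}\cdot\frac{z''_u-z''_b}{z''_u-z''_a}$$
identically in the variables $z_v=z''_{\pi_gv}$, $v\in Y$. The same holds for $w$.

If $Y$ is a single vertex, it cannot be an end, since one side would have a finite zero and the other would not. So it is the apex, and the zeros and poles give $p''_b=p_a$ and $p''_a=p_b$.

If $Y$ is a pair, both its vertices must occur in the angle, since otherwise the two sides depend on different variables. They cannot be the apex and an end, since their difference would be a zero of one side and a pole of the other. So they are the ends, and $p''_u=p_u$. ∎

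**Lemma 5.** Suppose that $\Psi$ and $\Psi'$ contain one of the following families of preserved ratios.

(i) $Y=\{v\}$: at least four ratios $\mu_{va}/\mu_{e(a)}$, with distinct $a$ and with each $e(a)$ inside $X$.

(ii) $Y=\{v\}$: at least four angles with apex $v$ and pairwise disjoint pairs of ends.

(iii) $Y=\{v,b\}$: at least eight angles with ends $v,b$ and distinct apexes.

Then both maps are generically finite. If $\Delta(Y|X)=2|Y|$, then $\gamma$ is induced by a similarity, which is direct in case (i).

*Proof.* Up to constant factors, the entries of the three families are
$$\frac{z-z_a}{w-w_a},\qquad \frac{z-z_a}{z-z_b}\cdot\frac{w-w_b}{w-w_a},\qquad \frac{(z_1-z_a)(w_2-w_a)}{(w_1-w_a)(z_2-z_a)}.$$
Each family has the form $\prod_{i=1}^sA_i(x_i)$, with $s=2|Y|$ scalar variables and at least $2s$ entries.

The logarithmic derivative $\mathbf a_i$ of $A_i$ has linearly independent entries. Hence, modulo any fixed subspace of codimension at least two, $\mathbf a_i$ and its derivative $\dot{\mathbf a}_i$ are independent at a general point. By induction, all $2s$ vectors $\mathbf a_i(x_i),\dot{\mathbf a}_i(x_i)$ are independent for general $x$. In particular, the maps are generically finite.

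Let $x'=\gamma(x)$. Differentiate $\sum\log A_i(x_i)=\sum\log A'_i(x'_i)$ with respect to two different variables $x'_l,x'_h$. This gives
$$\sum_i(\partial_l\partial_hx_i)\,\mathbf a_i+\sum_i(\partial_lx_i)(\partial_hx_i)\,\dot{\mathbf a}_i=0.$$
So each $x_i$ depends on just one $x'_l$, and $A_i(x_i)/A'_l(x'_l)$ is constant. Matched variables are therefore related by Möbius maps.

In (i) and (iii), a numerator variable cannot match a denominator variable, since the Möbius map would send several distinct points to infinity. Thus all the maps are affine, which settles (i).

In (iii), $z_1$ matches $z'_1$ or $w'_2$, and $z_2$ matches $z'_2$ or $w'_1$. A mixed choice would make both $(z'_a)$ and $(w'_a)$ affine images of $(z_a)$, so the points $p'_a$ would be collinear. The two remaining choices give a direct similarity $g$ acting on both points, or an opposite similarity exchanging them. In the direct case $Y$ is a union of two orbits. We still call $\gamma$ induced by $g$, and note that the affine maps give $p'_a=gp_a$ for all the apexes.

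In (ii), let $P,Q$ be the values of $z,w$ that the two Möbius maps send to infinity. All primed entries equal $1$ there, so
$$\frac{P-z_a}{P-z_b}=\frac{Q-w_a}{Q-w_b}$$
for every pair of ends. Hence $P$ and $Q$ are both finite or both infinite. If they were finite, $(P,Q)$ would lie on all the lines $p_ap_b$, contrary to genericity. So both maps are affine. ∎

We say that $X$ *frames* $g$ if it contains two orbits of $g$. An *exit* of an orbit $Y$ of $g$ is a preserved angle meeting $Y$ with the following property. If $g$ is direct, one of its edges joins $Y$ to a vertex outside $B(g)$. If $g$ is opposite, it is not contained in $B(g)$.

**Lemma 6.** Let $X$ frame $g$, and let $Y$ be an orbit of $g$.

(a) If $Y\cap X=\emptyset$, then $\Delta(Y|X)\ge2|Y|$. The inequality is strict if $X\cup Y$ contains an exit of $Y$, or if $X$ frames another similarity having $Y$ as an orbit.

(b) If $Y=\{u,v\}$ with $u\in X$ and $v\notin X$, then $\Delta(v|X)\ge4$.

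*Proof.* Choose $a,b$ in the two framing orbits, and let $[p_c]$ denote the pair (2). For $c\in B(g)$, it equals the corresponding pair for $p'$ and $\pi_ga,\pi_gb,\pi_gc$, with the entries exchanged if $g$ is opposite.

For (a), include these pairs for $c\in Y$ in $\Psi$, and apply Lemma 3. In the case of equality, $\gamma$ is induced by $g$. Including an exit in $\Psi$ then contradicts Lemma 4. Including the pairs for a second similarity shows that it induces the same $\gamma$, so it equals $g$.

For (b), both $[p_u]$ and $[p_v]$ lie in $\mathbb F(X\cup\{v\})$. The first records the position of $p'_v$, so it is generic over $\mathbb K'(X)\supseteq\mathbb F(X)$. The second is generic over $\mathbb K(X)$, which contains $\mathbb F(X)$ and $[p_u]$. ∎

## 4 Edge Localization from Arbitrary Subtended Angles

**Theorem 1.** There is an absolute constant $K$ with the following property. Let $G$ be $K$-connected and let $p$ be generic. If $\mathcal S$ is not a mirror system, every solution is obtained from $p$ by translation, rotation and scaling. If $\mathcal S$ is a mirror system, there are exactly two solutions up to these motions, namely $p$ and $p^\pi$. Hence the network is uniquely edge localizable if and only if $\mathcal S$ is not a mirror system.

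*Proof.* It suffices to show that, for every companion, some block equals $V$. A direct block then makes $p'$ directly similar to $p$. By Lemma 2, an opposite block makes $\mathcal S$ a mirror system and $p'$ directly similar to $p^\pi$. The involution $\pi$ is unique because every agent occurs in an angle. Lemma 1 then completes the proof.

Suppose that no block equals $V$. We insert the vertices in a random order so that the expected total increase of $f$ is at least $2n$, contradicting (3).

Put $\eta=1/10$ and $\delta=1/1000$. We choose $M\geq 20$ large, then $N$ large, and then $K\ge\max\{M,\,4N(2N+1)\}$. A similarity and its block are *large* if the block has at least $M$ vertices.

*Step 1: Types of vertices.* A vertex is *fixed* if it forms a one-point orbit of a large similarity. Two vertices are *partners* if they form an orbit of a large similarity. A *unit* is either a fixed vertex, or a pair of partners neither of which is fixed or has another partner. Units are disjoint. Vertices in no unit are *loose*. A two-point unit is an orbit of every large similarity whose block it meets.

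For each unit $Y$, choose a large $g_Y$ having $Y$ as an orbit. Call $Y$ and its vertices *inner* if $Y$ meets no other large block and no measured angle is an exit of $Y$. All neighbors of an inner unit lie in its block.

Every large block has at least $M$ vertices with a neighbor outside it. Indeed, such vertices either exhaust the block or separate $G$. Their orbits contain no inner vertex. Therefore
$$\text{every large similarity has at least }M/2\text{ orbits without inner vertices.}\tag{4}$$

*Step 2: Avoiding inner vertices.* Suppose that a measured angle contains an inner vertex $b$ but is not contained in the block $B'$ of $b$. Then $B'$ is direct, $b$ is an end, and the apex is a non-inner vertex of $B'$. Replacing $b$ by any other vertex of $B'$ except the apex gives another preserved angle. By (4) and Lemma 2, the replacement can be taken non-inner and outside any one other prescribed block. This has two consequences.

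(A) *A non-inner unit $Y$ meeting only one large block has an exit without inner vertices.* To see this, start with a measured exit. It lies in no large block. If $g_Y$ is direct, keep its edge from $Y$ to a vertex outside $B(g_Y)$. That vertex is not inner, and the third vertex can be replaced if necessary. If $g_Y$ is opposite, replace any inner vertex by a non-inner vertex outside $B(g_Y)$.

(B) *If $v$ lies in no large block, every edge $va$ belongs to a preserved angle without inner vertices.* Here $a$ is not inner, and the third vertex of a measured angle containing $va$ can be replaced if necessary.

*Step 3: The order.* Give each non-inner unit and each loose vertex an independent uniform time in $[0,1]$. Call a vertex *early* if its time is below $\eta$. There are three stages:

1. Insert the non-inner units and the early loose vertices in order of time.
2. Insert the other loose vertices as described in Step 5.
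3. Insert the inner units.

The orbits in (4) have independent times. Each is inserted before time $y$ with probability at least $\min(y,\eta)^2$. We can therefore choose $M$ so that both of the following have probability at most $\delta$:

- a given large similarity is not framed by the early vertices;
- a given non-inner unit $Y$ is inserted before $g_Y$ is framed.

In the third stage all large similarities are framed. By Lemma 6(a), each inner unit $Y$ contributes at least $2|Y|$.

*Step 4: Non-inner units.* Such a unit $Y$ contributes at least $2|Y|$ whenever $g_Y$ is already framed. At least one of the following holds:

- $Y$ is an orbit of a second large similarity;
- $Y$ is a fixed vertex with a partner under a second large similarity, and this partner is necessarily non-inner;
- $Y$ has an exit as in (A).

Consider the event that $Y$ is not early, that the partner or the other vertices of the exit are early, and that the early vertices frame the one or two similarities concerned. Its probability is at least $(1-\eta)\eta^2-2\delta$. On this event, Lemma 6 gives a contribution of at least $2|Y|+1$. The expected contribution is thus at least
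$$2|Y|(1-\delta)+(1-\eta)\eta^2-2\delta\ \ge\ 2|Y|.$$

*Step 5: Loose vertices.* For each loose vertex $v$ we define an event, that $v$ is *lucky*, of probability at least $1-2\delta$. We show that, at any moment of the second stage, a missing lucky vertex can be inserted in a group contributing at least $5/2$ per vertex.

Suppose first that $v$ lies in a large block. Since $v$ is loose, it has a fixed partner or lies on a three-vertex path of partners. None of these vertices is inner. Call $v$ lucky if the early vertices frame the one or two similarities involved.

Insert the missing vertices of this pair or path one at a time. A fixed partner is already present. We can arrange that each inserted vertex has a partner present, except for the first when all three are missing. By Lemma 6(b), the contribution is at least $8/3$ per inserted vertex.

Suppose next that $v$ lies in no large block. By (B), at least $K$ neighbors $a$ give preserved angles on triples $\{v,a,b(a)\}$ without inner vertices. At least half have apex $v$, or at least half have apex $a$. Among that half, take a maximal family of disjoint pairs $\{a,b(a)\}$. If it has fewer than $N$ members, then $2N$ of the pairs have the same $b(a)$, by the choice of $K$. Two preserved angles with apex $v$ and a common end give a preserved angle between their other ends. We thus obtain $N$ preserved angles of one of three kinds:

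- apex $a$ and ends $v,b(a)$, with the pairs $\{a,b(a)\}$ disjoint;
- apex $v$ and disjoint pairs of ends;
- distinct apexes and the same ends $v,b$.

Call the disjoint pairs, or the apexes in the last case, *petals*. Call $v$ lucky if at least $M$ petals are entirely early. Each petal is early with probability at least $\eta^2$ and shares a time with at most two other petals. So at least $N/3$ petals are independent, and for large $N$ the vertex $v$ is lucky with probability at least $1-\delta$.

Insert $Y=\{v\}$, except that in the last case we insert $Y=\{v,b\}$ if $b$ is still missing. Apply Lemma 5 to the angles of the early petals. If the contribution were $2|Y|$, Lemmas 4 and 5 would put $v$ and $M$ petals in one block. This is impossible, since $v$ lies in no large block. The contribution is therefore at least $2|Y|+1\ge\frac52|Y|$.

Process all lucky vertices in this way, and then insert the remaining loose vertices. The expected contribution of the second stage is at least $\frac52(1-\eta-2\delta)>2$ times the number of loose vertices.

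Adding the three stages gives $f(V)\ge2n$, a contradiction. ∎

## 5 Edge Localization under Assumption 2

Under Assumption 2, the random order can be replaced by the deletion of one well chosen vertex. This requires an exact count of independent angles.

### 5.1 The Number of Independent Angles

Let $L\subseteq\mathbb C^E$ be as in Section 2.1, and let $\Sigma(L)$ be the closure of $L^\circ/L^\circ$ in $(\mathbb C^*)^E$. By (F1), it has dimension $r(L)$.

For $a\in\mathbb Z^E$, let $L_a=\lim_{\varepsilon\to0}\varepsilon^{-a}L$. Explicitly,
$$L_a=\bigoplus_j\bigl\{y|_{\{a=j\}}:\ y\in L,\ y=0\text{ on }\{a>j\}\bigr\}.$$
There are finitely many such spaces, and $\Sigma(L_a)\subseteq\Sigma(L)$. If a Laurent series with values in $L$ has the vector of orders $a$, then its vector of leading coefficients lies in $L_a^\circ$.

**Lemma 7.** Partition $E$ into $k$ classes, and let $C$ be the space of vectors constant on each class. If $L/z+L/w+C$ contains no coordinate vector for general $z,w\in L$, then $|E|\ge r(L)+k$.

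*Proof.* We use induction on $|E|$. Put $r=r(L)$, and let $Z$ be the closure of $\Sigma(L)C^\circ$ in $(\mathbb C^*)^E$. At a smooth point $x\in Z$, let $W(x)$ be the tangent space divided by $x$. For general $z,w$ we have $W(z/w)=L/z+L/w+C$. Hence $\dim Z<|E|$, and we are done unless
$$\dim Z<r+k-1.\tag{5}$$
Assume (5). We split $E$ into two smaller instances.

*Step 1: The stabilizer.* Let $\Gamma$ be the identity component of the stabilizer of $Z$ in $(\mathbb C^*)^E$. Its Lie algebra $U\supseteq C$ consists of the vectors that lie in $W(x)$ for general $x$. The space $W(x)$ is constant along $\Gamma$-orbits. Let $\kappa$ be the quotient map by $\Gamma$, let $Q=\overline{\kappa(L^\circ)}$, and let $d=\dim Q$. We claim that
$$\dim\kappa(Z)=2d.\tag{6}$$

Outside countably many proper subvarieties of $Z$, the space $W(x)$ contains no integer vector outside $U$. Take such a smooth point $x$. Suppose that $\kappa(z)$ takes infinitely many values on $\{(z,w)\in(L^\circ)^2:z/w\in x\Gamma\}$. Then a character trivial on $\Gamma$, evaluated at $z$, has a pole on some curve in this set. So there are Laurent series $z(\varepsilon),w(\varepsilon)$ in the set such that the vector of orders $a$ of $z$ is not in $U$.

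However, $\dot z/z\in L/z\subseteq W(x)$, and $a$ is the residue of $\dot z/z$. Thus $a\in W(x)$, a contradiction. The quotient map $Q\times Q\to\kappa(Z)$ is therefore generically finite, which proves (6).

*Step 2: A split degeneration.* Consider the map
$$(x,y)\in L^\circ\times L\ \longmapsto\ \bigl(\kappa(x),\ y/x \bmod C\bigr).$$
For general $x$ we have $\dim(L/x+U)=d+\dim U$. By (5) and (6), the image has dimension at most
$$2d+\dim U-k=\dim Z-k<r-1.$$
The values of $y/x$ modulo constant vectors have dimension at least $r-1$. So there are infinitely many of them on a general fiber.

Going to a pole along a curve in this fiber gives Laurent series $x(\varepsilon),y(\varepsilon)$ with $\kappa(x(\varepsilon))$ constant and
$$y/x=\text{const}+t(\varepsilon),\qquad t(\varepsilon)\in C,$$
where some difference of two coordinates of $t$ has a pole. Subtract a scalar series times $x$ from $y$ so that one coordinate of $t$ vanishes. The coefficient $\tau\in C$ of the most singular term of $t$ is then nonzero and has a zero coordinate.

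Put $E_+=\{\tau=0\}$ and $E_-=E\setminus E_+$, with indicator vectors $\mathbf 1_\pm$. These sets are unions of $k_+\geq 1$ and $k_-\geq1$ classes.

Let $c$ and $\bar x$ be the vectors of orders and leading coefficients of $x(\varepsilon)$. Both $\bar x$ and $\tau\bar x$ lie in $L_c$. So $L'=(L_c)_{\mathbf 1_+}$ contains $(\mathbf 1_++\tau)\bar x$. This vector has no zero coordinate, and its image under $\kappa$ is $\kappa(x(\varepsilon))$, a general point of $Q$. There are only finitely many possible spaces $L'$, so for a general fiber we have $\overline{\kappa(L'^\circ)}\supseteq Q$.

Hence $\Sigma(L')\subseteq\Sigma(L)$ dominates $\kappa(Z)$. It is also invariant under scaling the coordinates in $E_+$.

*Step 3: Restoring the dimension.* Consider the closure in $\mathbb C\times(\mathbb C^*)^E$ of
$$\{(s,s^{-\mathbf 1_+}x):s\ne0,\ x\in\Sigma(L)\}.$$
It is irreducible of dimension $r+1$. Its fiber over $s=0$ has pure dimension $r$ and contains $\Sigma(L')$. Let $D$ be a component of this fiber containing $\Sigma(L')$.

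By curve selection, each point of $D$ is a limit of $\varepsilon^{-h\mathbf 1_+}z(\varepsilon)/w(\varepsilon)$, with $h>0$ and $z,w$ Laurent series in $L$. There are finitely many pairs $(L_a,L_b)$, so one choice of $a,b,h$ satisfies
$$a-b=h\mathbf 1_+,\qquad D\subseteq\overline{L_a^\circ/L_b^\circ}\subseteq Z.\tag{7}$$
The last inclusion holds because $\mathbf 1_+\in C$.

It follows that $(L_a^\circ/L_b^\circ)\Gamma$ is dense in $Z$. Thus $Z$ is invariant under $s^a$ and $s^b$, so $a,b\in U$. Consequently $\kappa(L_a^\circ)$ and $\kappa(L_b^\circ)$ lie in $Q$, and by (6) both are dense in $Q$. So for general $z,z'\in L_a$, the quotient $z/z'$ is a general point of $Z$ modulo $\Gamma$, and
$$L_a/z+L_a/z'+U\subseteq W(z/z').\tag{8}$$
The same holds for $L_b$. Finally, taking limits in $\varepsilon^h\varepsilon^{-a}=\varepsilon^{h\mathbf 1_-}\varepsilon^{-b}$ and $\varepsilon^{-b}=\varepsilon^{h\mathbf 1_+}\varepsilon^{-a}$ gives
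$$\mathbf 1_+L_b\subseteq L_a,\qquad \mathbf 1_-L_a\subseteq L_b.\tag{9}$$

*Step 4: Two smaller instances.* A *cell* is a nonempty set $J=E_+\cap\{b=j\}$ or $J=E_-\cap\{b=j\}$. Put $J'=E_-\cap\{b=j+h\}$ in the first case and $J'=E_+\cap\{b=j\}$ in the second. Then $J\cup J'$ is a level set of $a$ or of $b$, respectively.

We construct a partition $R_J$ of each cell whose parts have indicator vectors in $U$. We proceed by decreasing $j$, with $E_+$ first, so that $R_{J'}$ is available when $J$ is treated. It is empty if $J'$ is empty.

Let $J\subseteq E_+$. For $z\in L_a^\circ$ put
$$\Lambda(z)=\{y\in L_a: y/z\text{ is constant on each part of }R_{J'}\},$$
and let $N_J(z)$ be its projection to $J$. The rank function of $N_J(z)$ is the same for all general $z$. Let $R_J$ be a minimizing partition for it in (1).

Take general $z,z'\in L_a$. Since $N_J$ is constant on $\Lambda(z)^\circ$, the restrictions of $z,z'$ to $J$ form a general point of $N_J(z)\times N_J(z')$. The space $L_a$ splits along $J\cup J'$, and the indicators of $R_{J'}$ lie in $U$. So (8) gives
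$$N_J(z)/z+N_J(z')/z'\subseteq W(z/z').$$
By (F1), the indicators of $R_J$ lie in $W(z/z')$, and hence in $U$. Cells in $E_-$ are treated in the same way with $L_b$.

Let $R_\pm$ be the resulting partitions of $E_\pm$. Let $N_+(z)$ and $N_-(w)$ be the direct sums of the spaces $N_J$, for $z\in L_a^\circ$ and $w\in L_b^\circ$.

The space $N_+(z)/z+N_+(z')/z'+\mathbf 1_+C$ lies in $W(z/z')$, so it contains no coordinate vector. Equivalently, deleting any one coordinate preserves its dimension. As before, $z,z'$ restrict to a general point of $N_+(z)\times N_+(z')$. By (F2), $N_+(z)$ satisfies the hypothesis of the lemma, and so does $N_-(w)$. Induction gives
$$r(N_\pm)\le|E_\pm|-k_\pm.\tag{10}$$

*Step 5: The count.* Take general $z\in L_a$ and $w\in L_b$, and put
$$W_0=\bigoplus_{F\in R_+}(N_+(z)/z)|_F\ \oplus\bigoplus_{F\in R_-}(N_-(w)/w)|_F.$$
An element of $L_a/z$ that is constant on each part of $R_-$ lies in $W_0$. By (9), $L_a|_{E_-}\subseteq N_-(w)$. So $L_a/z$ has dimension at most $\sum_{F\in R_-}(\rho_{N_-}(F)-1)$ modulo $W_0$. The symmetric bound holds for $L_b/w$. Adding $\dim W_0$ and using (7) and (10), we obtain
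$$r\le\dim(L_a/z+L_b/w)\le r(N_+)+r(N_-)\le|E|-k.\qquad∎$$

**Lemma 8.** Partition the edges of a graph into classes. At a generic configuration, the ratios $\mu_e/\mu_f$ with $e,f$ in the same class have transcendence degree
$$\min\sum_{P}\bigl(r(P)-1\bigr),\tag{11}$$
where the minimum is over partitions of the edge set into nonempty unions $P$ of classes.

*Proof.* Let $L$ be the linear space of the graph, and let $W=L/z+L/w+C$. Logarithmic differentiation shows that the transcendence degree is $\dim W-k$, where $k$ is the number of classes.

Let $\chi(F)$ count the classes meeting $F$. The projection of $W$ to a nonempty set $F$ has dimension at most $r(F)+\chi(F)-1$. If $F$ is a circuit of the matroid of $W$, this projection contains no coordinate vector, so $|F|\ge r(F)+\chi(F)$ by Lemma 7.

The matroid is therefore induced by $r+\chi-1$, which equals $1$ on single edges. By Edmonds' rank formula [13, Theorem 2.7], $\dim W$ is the minimum of $\sum_F(r(F)+\chi(F)-1)$ over partitions of the edge set. Merging two parts that meet a common class does not increase this sum. This gives (11). ∎

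By the matroid union theorem, the independence condition $|F|\le r(F)+\chi(F)-1$ is the transversal condition of [6, Conjecture 3.6].

### 5.2 Connectivity Twelve and Thirteen

**Lemma 9.** Let $H$ be a 12-connected graph on $n$ vertices whose edges are partitioned into classes. Suppose that some vertices $x$ are each given one star $\sigma(x)$, centered at $x$, of at least two edges from one class. Suppose that every edge, with at most two exceptions, lies in one of these stars or in a copy of $K_{12}$ contained in one class. Then the minimum (11) equals $2n-4$.

*Proof.* The upper bound follows from $r(E(H))\le2n-3$. For the lower bound, fix a partition into parts $P$. Split each part into *pieces* $F$ with $r(P)=\sum(2|V(F)|-3)$. A piece is *single* if it is one edge, and *big* otherwise. We may assume that no piece spans $H$, since the bound is otherwise immediate.

Let a vertex $u$ meet $j(u)$ big pieces and $s(u)$ single pieces. Put $e(u)=1$ if $\sigma(u)$ is an entire part consisting of two single pieces, and $e(u)=0$ otherwise.

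Count $2|V(F)|-4$ for each big piece and $2/3$ for each single piece. This overestimates $r(P)-1$ only if $P$ consists of one or two single pieces, and then by $2/3$ or $1/3$, respectively. Such a part contains an exceptional edge or is a star $\sigma(u)$. Therefore, if there are $\beta$ big pieces,
$$\sum_P(r(P)-1)\ge2n-\tfrac43-4\beta+\sum_u\omega(u),\qquad \omega(u)=2j(u)-2+\frac{s(u)-e(u)}3.$$
Every $\omega(u)$ is nonnegative, since degrees are at least 12. It suffices to show that the vertices can pay $4$ to each big piece out of their budgets $\omega(u)$.

Consider a big piece on $m$ vertices. By connectivity, at least $\min(m,12)$ of them have an edge outside the piece. Charge each such vertex $4/3$ if $m\le5$, $2/3$ if $6\le m\le11$, and $1/3$ if $m\ge12$. This raises at least $4$. We check the budgets.

- If $j(u)\ge3$, then $\omega(u)\ge4j(u)/3$.
- If $j(u)=2$, the charge is at most $2$ unless both pieces have at most five vertices. In that case $s(u)\ge4$ and $\omega(u)\ge3$.
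- If $j(u)=1$ and $u$ is charged, then $s(u)-e(u)\ge1$ and $s(u)\ge13-m$. This covers the charge unless $m=11$, $s(u)=2$ and $e(u)=1$.

In the last situation let $u$ pay $1/3$. The piece still receives $4$ unless all eleven of its vertices are of this kind. Suppose that they are, and take a nonexceptional edge $ux$ of the piece. It lies in neither $\sigma(u)$ nor $\sigma(x)$, so it lies in a $K_{12}$ within one class. This $K_{12}$ has an edge at $u$ outside the piece, which must belong to $\sigma(u)$. That contradicts $e(u)=1$. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $p$ be generic. If $G$ is 12-connected, there are finitely many solutions up to translation, rotation and scaling. If $G$ is 13-connected, there is exactly one, so the network is uniquely edge localizable.

*Proof.* For the first statement, let the classes be the sets of edges chained together by measured angles. Let $\sigma(x)$ consist of the edges in the angles with apex $x$. By Assumption 2 these edges lie in one class. Lemmas 8 and 9 show that the measured ratios have transcendence degree $2n-4$. So the map from normalized configurations to these ratios is generically finite, and its fiber through $p$ is finite.

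Now let $G$ be 13-connected, and let $p'$ be a companion. By Lemma 1, it suffices to show that some direct block equals $V$. Suppose not.

Call a vertex *buried* in a direct block if that block contains it and all its neighbors. Let $V^*$ be the set of vertices that are not buried. By Lemma 2, adjacent buried vertices are buried in the same block. If a block $B$ has a buried vertex, then $B^*=B\cap V^*$ separates its buried vertices from $V\setminus B$. Hence $|B^*|\ge13$.

Form $H$ from $G[V^*]$ by making each such $B^*$ complete. No $B^*$ equals $V^*$, since a vertex outside $B$ would then be buried in a second block sharing 13 vertices with $B$. Thus $|V^*|\ge14$. Paths through buried vertices can be shortened using the added edges, so $H$ is 13-connected.

Partition the edges of $H$ into classes according to the value of $\mu_e(p')/\mu_e(p)$. Each complete graph on a set $B^*$ lies in one class. For a measuring agent $x\in V^*$, all the edges that $x$ measures have one value, by Assumption 2. Let $\sigma(x)$ consist of the edges of $H$ at $x$ with this value. It has at least two edges, because if $x$ measures an edge to a buried vertex, then $\sigma(x)$ contains its edges in the corresponding $B^*$. These stars and complete graphs cover $H$.

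At most $|V^*|$ of the stars have exactly two edges. So some $v\in V^*$ is a leaf of at most two such stars. Then $H-v$ satisfies Lemma 9, the exceptional edges being the remnants of those stars. For $X=V^*\setminus\{v\}$, Lemma 8 gives $f(X)=2|X|-4$. Hence $\Delta(v|X)\le2$.

Let $\Psi$ consist of all ratios between an edge of $H$ at $v$ and another edge of the same class. Every edge at $v$ occurs in such a ratio. An edge at $v$ whose class does not meet $H-v$ belongs to $\sigma(v)$. So either Lemma 5(i) applies, or $\sigma(v)$ has at least ten edges and Lemma 5(ii) applies.

In both cases $\gamma$ is induced by a similarity $g$. It is direct in the second case too, since otherwise Lemmas 4(b) and 2 would make every two leaves of $\sigma(v)$ an orbit. By Lemma 4(a), $B(g)$ contains $v$ and all its neighbors in $H$.

If $v$ has a neighbor in $G$ that is buried in a block $B$, then $B^*\subseteq B(g)$, so $B=B(g)$. Thus $B(g)$ contains all neighbors of $v$ in $G$. So $v$ is buried, a contradiction. ∎

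## 6 Examples

**Example 1 (Many components).** Orient any 13-connected graph so that no vertex has out-degree one. Let each agent measure the angles between its out-neighbors. No edge is measured from both ends, so the edge localization graph of [1] has one component for each measuring agent. The estimator of [1] therefore leaves one unknown rotation per measuring agent. By Theorem 2, at generic positions the measurements determine all these rotations up to a common one.

**Example 2 (Mirror systems of every connectivity).** Take $2j$ cameras and $j$ disjoint pairs of landmarks. Let each camera measure the angle subtended by each pair. The communication graph is $K_{2j,2j}$, and exchanging the two landmarks in each pair shows that $\mathcal S$ is a mirror system. So the exception in Theorem 1 occurs for every $K$, and Assumption 2 cannot be dropped from the uniqueness statement of Theorem 2.

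**Example 3 (Connectivity eleven is insufficient).** Take 15 groups indexed by $\mathbb Z_{15}$, each with 11 core agents and 11 ports. Each core agent measures all angles between the other agents of its group.

Take the triple of groups $\{i,i+1,i+2\}$ three times if $3$ divides $i$, and four times otherwise. This gives 55 triples, and each group lies in 11 of them. Assign to each triple its own port in each of its three groups. Let one of these ports measure the angle subtended by the other two. Assumptions 1 and 2 hold.

Each group induces an 11-connected graph. Every nontrivial bipartition of the groups splits either three consecutive types of triples or at least four types, hence at least 11 triples. So $G$ is 11-connected.

The angles inside each group have rank at most $2\cdot22-4$. All the angles together therefore have rank at most $2n-60+55=2n-5$. A generic configuration thus has a continuum of pairwise dissimilar solutions. Since $G$ is 6-connected, $r(E)=2n-3$ by [8], so near $p$ the bearings determine the configuration up to translation and scaling. Hence these solutions have a continuum of different bearing assignments modulo rotation.

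## 7 Conclusion

For generic planar networks with a sufficiently connected communication graph, subtended angles determine all bearing vectors up to a common rotation unless they form a mirror system. Under the assumptions of [1], connectivity 13 is enough for uniqueness, and 12 is the exact threshold for finiteness. One known bearing then removes the common rotation.

We have not decided whether connectivity 12 already gives uniqueness under Assumption 2, nor determined the least constant in Theorem 1. The results concern solvability only. A globally convergent distributed estimator for networks with a disconnected edge localization graph remains to be designed.
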